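\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[Almost sure zero loss in overparametrized DL]
{Almost every bounded gradient flow orbit of a strongly overparametrized deep network converges to zero loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider deep networks with an analytic activation whose derivative never vanishes, such as $\tanh$, sigmoid or softplus. They are trained on $N$ affinely independent inputs with arbitrary targets, and every hidden layer has at least $N$ neurons. We prove that at any depth, and for almost every initialization, gradient flow either converges to a zero loss minimizer or escapes to infinity. Hence the critical points created by rank loss of the Jacobian attract only a null set, however degenerate they are. An example shows that escape with positive loss cannot be excluded in this class of activations. The proof rests on a general theorem on analytic gradient flows, which extends the avoidance of strict saddles to degenerate critical points.
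\end{abstract}

\maketitle

\section{Introduction}

A deep network whose input dimension and widths exceed the number of samples can fit generic data exactly. Chen and Moore \cite{CM} construct such zero loss minimizers explicitly. They also observe that depth creates many parameter values at which the training Jacobian loses rank, so that gradient flow might fail to find any minimizer, and they leave the effect of this set on the flow as an open problem. The usual tools do not settle it. Convergence proofs for wide networks start from special initializations which keep the orbit away from rank loss. The stable manifold theorem needs a negative Hessian eigenvalue, and with two or more hidden layers there are saddles that have none.

We show that in this regime rank loss at finite parameter values almost never stops the flow. Apart from a null set of initializations, training can only fail if the parameters diverge. To prove this we determine which degenerate critical points of an analytic function can be reached by a typical orbit. The answer involves the Hessian along the orbit, on the scale $1/t$. It has no negative eigenvalue on that scale, and the limit point is in general position with respect to every direction in which it vanishes on that scale. Overparametrization supplies such directions in every layer, and they force the backpropagated error to vanish one layer at a time.

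\section{Deep Neural Networks}

Let $X^{(0)}\in\R^{M_0\times N}$ have the training inputs $x_1,\dots,x_N$ as columns, with $N\ge2$, and let $Y\in\R^{Q\times N}$ be any matrix of targets. Write $u_N=(1,\dots,1)^T\in\R^N$. A network with $L\ge1$ hidden layers, of widths $M_1,\dots,M_L$, is given by
\begin{equation}\label{eq-net}
Z^{(\ell)}=W_\ell X^{(\ell-1)}+b_\ell u_N^T\quad(1\le\ell\le L+1),\qquad
X^{(\ell)}=\sigma(Z^{(\ell)})\quad(1\le\ell\le L).
\end{equation}
Here $\sigma$ acts entrywise, $M_{L+1}=Q$, and $Z^{(L+1)}$ is the output. The vector $\theta\in\R^K$ collects all weights and biases. We study the $\cL^2$ cost and its gradient flow,
\begin{equation}\label{eq-flow}
\cC(\theta)=\frac1{2N}\big|Z^{(L+1)}-Y\big|^2,\qquad \frac{d\theta}{dt}=-\nabla\cC(\theta).
\end{equation}
Orbits exist for all $t\ge0$, since $|\theta(t)-\theta(0)|^2\le t\,\cC(\theta(0))$. The training Jacobian is $D=\partial Z^{(L+1)}/\partial\theta\in\R^{QN\times K}$.

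\subsection{Degenerate saddles}

At a critical point with positive cost, $D$ has rank less than $QN$. Such a point need not have a direction of negative curvature. Suppose that $L\ge2$ and the targets are not all equal. Set all weight matrices to zero, and let $b_{L+1}$ be the mean target. The differences between the $N$ outputs vanish to order $L+1\ge3$ at this point. It is therefore critical, with positive cost and positive semidefinite Hessian.

Saddles without negative curvature can attract open sets, as the function $x^3$ shows. So the absence of suboptimal local minima does not decide whether training succeeds.

\subsection{The dichotomy for gradient flow}

We make the following assumptions.
\begin{itemize}
\item[(A1)] The activation $\sigma:\R\to\R$ is real analytic, and $\sigma'$ has no zeros.
\item[(A2)] The inputs are affinely independent. This holds if $X^{(0)}$ has rank $N$, and it holds generically if $M_0\ge N-1$.
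\item[(A3)] $M_\ell\ge N$ for $1\le\ell\le L$.
\end{itemize}
Conditions (A2) and (A3) include the strongly overparametrized regime $M_0=\dots=M_L>N$ with generic data studied in \cite{CM}.

\begin{theorem}\label{thm-zero}
Assume (A1)--(A3), and let $L$, $Q$ and $Y$ be arbitrary. Then for Lebesgue almost every $\theta(0)\in\R^K$, one of the following holds:
\begin{itemize}
\item[-] $\theta(t)$ converges to a point $\theta_\infty$ with $\cC(\theta_\infty)=0$;
\item[-] $|\theta(t)|\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec-ffnn}.
\end{proof}

With $Q-1$ more neurons per layer, rank loss does not occur at all, even in the limit. For scalar outputs this requires nothing beyond (A3).

\begin{theorem}\label{thm-rank}
Assume (A1), (A2), and $M_\ell\ge N+Q-1$ for $1\le\ell\le L$. For almost every $\theta(0)$, the Jacobian $D$ has rank $QN$ at every time $t\ge0$. Moreover, unless $|\theta(t)|\to\infty$, it has rank $QN$ at the limit $\theta_\infty$, and $\cC(\theta(t))$ and $|\theta(t)-\theta_\infty|$ decay exponentially.
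\end{theorem}
\begin{proof}
See Section \ref{sec-ffnn}.
\end{proof}

Both results follow from a theorem that makes no reference to networks.

\begin{definition}[Neutral direction]
Let $x(t)$ be a convergent solution of $dx/dt=-\nabla f(x)$. A vector $\xi$ is \emph{neutral} for this orbit if there are $t_k\to\infty$ and $\xi_k\to\xi$ with
\[
\limsup_{k\to\infty}\ t_k\,\big\langle\xi_k,\nabla^2f(x(t_k))\,\xi_k\big\rangle\le0 .
\]
\end{definition}

\begin{theorem}\label{thm-general}
Let $f:\R^n\to\R$ be real analytic, and let $g:\R^n\to\R$ be $C^1$. For almost every initial point whose orbit under $dx/dt=-\nabla f(x)$ converges, with limit $x_\infty$, the following hold.
\begin{itemize}
\item[(a)] $\liminf_{t\to\infty}\ t\,\lambda_{\min}\big(\nabla^2f(x(t))\big)\ge0$.
\item[(b)] If $g(x_\infty)=0$, then $dg(x_\infty)\,\xi=0$ for every neutral vector $\xi$.
\end{itemize}
\end{theorem}
\begin{proof}
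See Section \ref{sec-proof}.
\end{proof}

Without the factor $t$, part (a) is the classical avoidance of strict saddles. Part (b) says that a typical orbit does not end on a prescribed hypersurface that is transversal to one of its neutral directions. Nothing is assumed about the critical set.

\begin{remark}
The second alternative of Theorem \ref{thm-zero} can occur with positive limiting cost on an open set; see Section \ref{sec-escape}. Some condition on the inputs is needed as well. For low-dimensional inputs, arbitrarily wide networks can have suboptimal local minima \cite{DLS}, and local minima of analytic functions are stable under the flow \cite{AK}. Finally, if $M_L\le N-2$, then affinely independent targets cannot be fitted at all.
\end{remark}

\begin{remark}
Any $N$ distinct inputs, in any dimension, satisfy (A2) almost surely after one untrained layer of width at least $N$, with Gaussian weights and biases and a nonpolynomial analytic activation. To see this, take $w$ with distinct values $\langle w,x_i\rangle$, and $b$ at which no derivative of $\sigma$ vanishes. The functions $\tau\mapsto\sigma(\tau\langle w,x_i\rangle+b)$ are linearly independent, by a Vandermonde determinant. Hence some $N\times N$ minor of the feature matrix is a nonzero analytic function of the parameters of that layer.
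\end{remark}

\section{Notations}

\begin{definition}
The following conventions are used below.
\begin{enumerate}
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\odot$ is the entrywise product. For $w\in\R^n$ and a set $I$ of indices, $\|w\|_I=\max_{j\in I}|w_j|$, which is $0$ if $I$ is empty. We write $\|w\|$ for the maximum over all indices.
\item $\Delta_\ell=\partial\cC/\partial Z^{(\ell)}\in\R^{M_\ell\times N}$ is the backpropagated error, regarded as an analytic function of $\theta$. Thus
\begin{equation}\label{eq-back}
\Delta_{L+1}=\tfrac1N\big(Z^{(L+1)}-Y\big),\qquad
\Delta_\ell=\sigma'(Z^{(\ell)})\odot\big(W_{\ell+1}^T\Delta_{\ell+1}\big).
\end{equation}
\item $z_i^{(\ell)}$ is the $i$th column of $Z^{(\ell)}$, and $S_{\ell,i}=\operatorname{diag}\sigma'(z_i^{(\ell)})$. The derivative of the $i$th output with respect to $z_i^{(\ell)}$ is $R_{\ell,i}\in\R^{Q\times M_\ell}$. Thus $R_{L+1,i}$ is the identity, and $R_{\ell,i}=R_{\ell+1,i}W_{\ell+1}S_{\ell,i}$.
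\item \emph{Definable} means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions on $\R^n$ restricted to balls. It is closed under first-order definitions and admits analytic cell decomposition \cite{DM}.
\end{enumerate}
\end{definition}

\section{Overparametrized Networks}

In this section we take Theorem \ref{thm-general} for granted and derive its consequences for training.

\subsection{Other Work}

\begin{itemize}
\item Chen and Moore \cite{CM} show that $D$ has full rank when the data and $W_2,\dots,W_{L+1}$ do. Related conditions under which a critical point is a global minimum appear in \cite{GT,NH}. These results leave open whether the flow converges to a point where the conditions fail.

\item Convergence to zero loss is known for very wide networks with random initialization \cite{Du}, and for suitably chosen initializations at smaller width \cite{NM,Cha}. The setting of Chatterjee \cite{Cha}, with independent inputs and increasing activations, is the closest to ours. These theorems need no boundedness assumption and give explicit rates, but they apply only in particular regions of parameter space.

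\item Strict saddles are almost surely avoided \cite{LSJR,PP,BRTW}. For linear networks, Chitour, Liao and Couillet \cite{CLC} conjectured almost sure convergence to a global minimum, proved it for one hidden layer, and raised the corresponding questions for nonlinear networks. At greater depth, Bah et al.\ \cite{BRTW} obtain convergence to a minimizer among matrices of some fixed rank. Degenerate saddles are the obstacle in both papers.

\item Moving weights without changing the output is a familiar way to exclude suboptimal local minima; see for instance \cite{LB}. Part (b) of Theorem \ref{thm-general} lets us use this idea at limits of typical orbits, which are not known in advance to be local minima.

\item Our proof depends on the non-oscillation of analytic gradient orbits. This was conjectured by Moussu and Kurdyka (see \cite{KMP}) and proved in the recent preprint \cite{Ding}; see also \cite{NO}. The calculus of germs along a non-oscillating orbit is developed in \cite{CMR} and applied to Hessians in \cite{Gra}. Those results describe individual orbits. The new step here is to compare different orbits uniformly enough to estimate the measure of a basin.
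\end{itemize}

\subsection{Preliminaries}

We use the theorem of {\L}ojasiewicz \cite{Loj}: an analytic gradient orbit that has an accumulation point converges to a critical point $x_\infty$, and $|x(t)-x_\infty|=O(t^{-c})$ for some $c>0$. In particular, every orbit of \eqref{eq-flow} converges or tends to infinity.

\begin{definition}[Silent direction]
For $1\le\ell\le L$, let
\[
V_\ell(\theta)=\big\{(v,\beta)\in\R^{M_\ell}\times\R:\ v^TX^{(\ell)}+\beta u_N^T=0\big\}.
\]
For $u\in\R^{M_{\ell+1}}$, let $\xi_\ell(u,v,\beta)\in\R^K$ be the variation $\delta W_{\ell+1}=uv^T$, $\delta b_{\ell+1}=\beta u$, with all other components zero. We call it \emph{silent} at $\theta$ if $(v,\beta)\in V_\ell(\theta)$.
\end{definition}

All the matrices $Z^{(k)}$ and $X^{(k)}$ are constant on the line through $\theta$ in a silent direction. Also, $\dim V_\ell(\theta)\ge M_\ell+1-N$, and the map $(v,\beta)\mapsto v$ is injective on $V_\ell(\theta)$.

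\begin{lemma}\label{lem-silent}
Assume (A3), and let $\theta(t)\to\theta_\infty$ be an orbit. For each $\ell$ there is a subspace $V_\ell^*\subset V_\ell(\theta_\infty)$ of dimension $M_\ell+1-N\ge1$ such that $\xi_\ell(u,v,\beta)$ is neutral for all $u$ and all $(v,\beta)\in V_\ell^*$.
\end{lemma}
\begin{proof}
Choose $t_k\to\infty$ and subspaces of $V_\ell(\theta(t_k))$ of the stated dimension. A subsequence of them converges to a subspace $V_\ell^*\subset V_\ell(\theta_\infty)$. Each vector in question is then a limit of vectors $\xi_k$ that are silent at $\theta(t_k)$. The cost is constant along silent lines, so $\langle\xi_k,\nabla^2\cC(\theta(t_k))\xi_k\rangle=0$.
\end{proof}

\subsection{Feed-Forward Neural Networks}\label{sec-ffnn}

\begin{proof}[Proof of Theorem \ref{thm-zero}]
Apply Theorem \ref{thm-general}(b) to $f=\cC$, taking for $g$ each entry of each $\Delta_\ell$. Discard the finitely many exceptional null sets, and let $\theta_\infty$ be the limit of a remaining convergent orbit. All quantities below are evaluated at $\theta_\infty$.

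The gradient with respect to $(W_1,b_1)$ is $\Delta_1\,[\,(X^{(0)})^T\ \ u_N\,]$. It vanishes, and the second factor has rank $N$ by (A2). Hence $\Delta_1=0$.

Suppose that $\Delta_\ell=0$ for some $\ell\le L$. Take a nonzero $(v,\beta)\in V_\ell^*$, so that $v\ne0$, and let $u$ be arbitrary. Along the silent direction $\xi=\xi_\ell(u,v,\beta)$, the matrices $Z^{(\ell)}$ and $\Delta_{\ell+1}$ are constant. Since $\xi$ is neutral, part (b) and \eqref{eq-back} give
\[
0=d\Delta_\ell\,\xi=\sigma'(Z^{(\ell)})\odot\big(v\,u^T\Delta_{\ell+1}\big).
\]
By (A1), $u^T\Delta_{\ell+1}=0$ for all $u$, that is, $\Delta_{\ell+1}=0$. By induction $\Delta_{L+1}=0$, and the cost is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rank}]
By (A2), the parameters $(W_1,b_1)$ move the columns of $Z^{(1)}$ independently. So $D$ has rank $QN$ whenever every $R_{1,i}$ has rank $Q$.

\emph{Finite times.} Fix $i$ and $\ell\le L$, and consider the set where $R_{\ell+1,i}$ has rank $Q$ but $R_{\ell,i}$ does not. Use the weights and the vectors $z_i^{(1)},\dots,z_i^{(L+1)}$ as coordinates on $\R^K$, the latter replacing the biases. In these coordinates, $R_{\ell+1,i}$ and $S_{\ell,i}$ do not depend on $W_{\ell+1}$. Where $R_{\ell+1,i}$ has rank $Q$, the map $W_{\ell+1}\mapsto R_{\ell,i}$ is therefore a linear surjection. It follows that our set is a finite union of submanifolds of codimension at least $M_\ell-Q+1\ge2$. The initial points whose orbits meet it lie in smooth images of manifolds of dimension at most $K-1$, so they form a null set. This proves the first claim.

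\emph{The limit.} Apply Theorem \ref{thm-general}(b) to all minors of all $R_{\ell,i}$, and consider the limit of a nonexceptional orbit. Suppose that there $R_{\ell+1,i}$ has rank $Q$, while $R=R_{\ell,i}$ has rank $r<Q$. The minors of $R$ of order $r+1$ vanish, and hence so do their derivatives along any neutral $\xi$. These derivatives cut out the tangent space to the matrices of rank $r$, so $dR\,\xi$ maps $\ker R$ into $\operatorname{im}R$.

For $\xi=\xi_\ell(u,v,\beta)$ with $(v,\beta)\in V_\ell^*$, we have
\[
dR\,\xi=(R_{\ell+1,i}\,u)\,(S_{\ell,i}\,v)^T .
\]
Choose $u$ with $R_{\ell+1,i}\,u\notin\operatorname{im}R$. Then $S_{\ell,i}\,v\perp\ker R$ for all $(v,\beta)\in V_\ell^*$. This gives $M_\ell+1-N\le r\le Q-1$, contrary to the hypothesis. By downward induction on $\ell$, every $R_{1,i}$ has rank $Q$ at $\theta_\infty$.

The closure of the orbit is compact, so $DD^T\ge c>0$ on it. Therefore $d\cC/dt\le-(2c/N)\,\cC$. Since $|\nabla\cC|=O(\sqrt{\cC})$ along the orbit, the parameters also converge exponentially.
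\end{proof}

\subsection{Residual Networks}

With skip connections, analyticity is the only condition needed on the nonlinearity. Keep the definition of $Z^{(\ell)}$ in \eqref{eq-net}, and set
\[
X^{(1)}=Z^{(1)}\in\R^{M\times N},\qquad
X^{(\ell)}=X^{(\ell-1)}+G_\ell(Z^{(\ell)},\phi_\ell)\quad(2\le\ell\le L).
\]
Here $G_\ell$ is any real analytic map into $\R^{M\times N}$, and the $\phi_\ell$ are further trained parameters. For $2\le\ell\le L$ the matrix $W_\ell$ may have any number of rows. The blocks may use GELU or SiLU, and may couple the columns, as attention does.

\begin{theorem}\label{thm-res}
If (A2) holds and $M\ge N$, then the conclusion of Theorem \ref{thm-zero} holds for this network.
\end{theorem}
\begin{proof}
Lemma \ref{lem-silent} applies with $M$ in place of $M_\ell$. Let $\Lambda_\ell=\partial\cC/\partial X^{(\ell)}$ and $\Delta_\ell=\partial\cC/\partial Z^{(\ell)}$, and put $\Lambda_{L+1}=0$. Then
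\[
\Lambda_\ell=\Lambda_{\ell+1}+W_{\ell+1}^T\Delta_{\ell+1}\qquad(1\le\ell\le L).
\]
Apply Theorem \ref{thm-general}(b) to the entries of the $\Lambda_\ell$. At the limit of a nonexceptional orbit, (A2) gives $\Lambda_1=0$. If $\Lambda_\ell=0$, differentiation along the directions of Lemma \ref{lem-silent} gives $v\,u^T\Delta_{\ell+1}=0$ for some $v\ne0$ and all $u$. Hence $\Delta_{\ell+1}=0$, and so $\Lambda_{\ell+1}=0$. The last step of this induction gives $\Delta_{L+1}=0$.
\end{proof}

\subsection{Escape to Infinity}\label{sec-escape}

The next activation satisfies (A1) and is a diffeomorphism $\R\to\R_+$, so it belongs to the class considered in \cite{CM}.

\begin{proposition}\label{prop-escape}
Let $\sigma(z)=\exp(z+z^3)$, $L=Q=1$, $N=2$ and $Y=(-1,1)$, with any hidden width. Put $\Gamma_{ij}=1+\langle x_i,x_j\rangle$, and suppose that $\Gamma_{12}>\Gamma_{11}$. Then there is a nonempty open set of initializations for which $|\theta(t)|\to\infty$ and $\cC(\theta(t))\ge1/8$ for all $t$.
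\end{proposition}

The condition on the inputs is open, and holds for $x_1=(1,0,0)$, $x_2=(2,1,0)$.

\begin{proof}
Let $a_k$ be the output weights, $b$ the output bias, $z_{ki}$ the hidden preactivations, and $r_i$ the $i$th output minus its target. The flow satisfies
\[
\frac{da_k}{dt}=-\frac12\sum_ir_i\sigma(z_{ki}),\qquad
\frac{dz_{kj}}{dt}=-\frac{a_k}2\sum_i\Gamma_{ji}r_i\sigma'(z_{ki}),\qquad
\frac{db}{dt}=-b-\frac12\sum_{k,i}a_k\sigma(z_{ki}).
\]
For large $\rho$, consider the open region where, for all $k$,
\[
1<a_k<4,\qquad |b|<\tfrac14,\qquad z_{k1}<-\rho,\qquad z_{k2}<z_{k1}-1 .
\]
It is nonempty because $x_1\ne x_2$. In this region $r_1$ and $-r_2$ lie in $(\frac12,\frac32)$, so $\cC\ge1/8$. Moreover $\sigma'(z_{k2})/\sigma'(z_{k1})\to0$ uniformly as $\rho\to\infty$, and therefore
\[
\frac{dz_{kj}}{dt}=-\frac{a_k}2\,r_1\,\sigma'(z_{k1})\big(\Gamma_{j1}+o(1)\big).
\]
Thus $z_{k1}$ and $z_{k2}-z_{k1}$ decrease. The equation for $b$ prevents it from reaching $\pm\frac14$. Since $\sigma/\sigma'=1/(1+3z^2)$, we have $|da_k/dz_{k1}|=O(z_{k1}^{-2})$, so $a_k$ changes by $O(1/\rho)$ in total.

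Consequently, an orbit that starts in the region with $2<a_k<3$ never leaves it. The speed of $z_{k1}$ is bounded below while $z_{k1}$ is bounded, so $z_{k1}\to-\infty$.
\end{proof}

This example uses the integrability of $\sigma/\sigma'$ at $-\infty$. We do not know whether escape with positive loss has positive probability for $\tanh$, sigmoid or softplus.

\section{Proof of Theorem \ref{thm-general}}\label{sec-proof}

The idea is to apply an invariant cone argument to the difference of two orbits. There are two obstacles. The Hessian can have eigenvalues of many different orders between $1/t$ and $1$, so that a small error in a fast mode overwhelms the slow ones. Also, the Hessian on the segment between two orbits need not resemble the Hessian on either of them. We remove the first obstacle by using a higher time derivative as the coordinate for each faster mode. We remove the second by joining the orbits inside a definable set on which the required estimates hold.

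\subsection{Cited results}

Besides the theorem of {\L}ojasiewicz, we use three facts.
\begin{itemize}
\item[(F1)] \emph{Non-oscillation} \cite{Ding}. Let $\gamma$ be a nonconstant convergent orbit of the gradient of a real analytic function, and let $E$ be subanalytic near its limit. Then either $\gamma(t)\in E$ for all large $t$, or $\gamma(t)\notin E$ for all large $t$.
\item[(F2)] \emph{Quasi-convex decomposition} \cite{Kur,KP}. A definable family $(E_\alpha)$ of subsets of $\R^d$ is the union of finitely many definable families $(E^i_\alpha)$ with the following property. Any two points $y,z\in E_\alpha^i$ are joined in $E_\alpha^i$ by a piecewise $C^1$ arc of length at most $C_d|y-z|$. The constant $C_d$ depends only on $d$.
\item[(F3)] \emph{Covering bound} \cite{YC}. Divide a cube in $\R^p$ into $k^p$ equal closed subcubes. Each member of a definable family of sets of dimension less than $p$ meets $O(k^{p-1})$ of them, uniformly over the family.
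\end{itemize}

\subsection{The spectrum along one orbit}

Put $s=\log t$. Dots and superscripts $(m)$ denote derivatives with respect to $s$, so that $\dot x=-t\nabla f(x)$.

\begin{lemma}\label{lem-germ}
Let the orbit $x(t)$ converge to a point of an open ball $U$. Every definable condition on $(t,x(t))$ is eventually true or eventually false. If $\varphi$ is definable on $(0,\infty)\times U$, then $\varphi(t,x(t))$ is eventually smooth, and it and all its $s$-derivatives have limits in $[-\infty,\infty]$. If it is bounded, then all its derivatives tend to $0$.
\end{lemma}
\begin{proof}
The curve $(x(t),1/t)$ is a nonconstant convergent gradient orbit of $f(x)+\tau^3/3$. So (F1) gives the first claim. In particular, $(t,x(t))$ eventually stays in one cell on which $\varphi$ is analytic. Its velocity $(t,-t\nabla f)$ is definable, so the derivative of $\varphi(t,x(t))$ is again a definable function of $(t,x(t))$. This derivative eventually has constant sign, which gives the existence of the limit. The same applies to every derivative. Finally, the derivative of a bounded function cannot have a nonzero limit.
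\end{proof}

Choose, semialgebraically, an orthonormal eigenbasis for every symmetric matrix, ordered by the absolute value of the eigenvalues. Applied to $t\nabla^2f(x)$, this gives vectors $e_j(t,x)$ and eigenvalues $\lambda_j(t,x)$ with $|\lambda_1|\le\dots\le|\lambda_n|$. Along a convergent orbit, Lemma \ref{lem-germ} gives
\[
e_j\to e_j^\infty,\qquad \lambda_j\to a_j\in[-\infty,\infty].
\]
Let $a_1,\dots,a_q$ be the finite limits, and put $p=n-q$. We call $j$ \emph{slow} if $j\le q$, and \emph{fast} otherwise. For fast $j$ we eventually have $1\le|\lambda_j|=O(e^s)$, so
\begin{equation}\label{eq-alpha}
\frac{d}{ds}\log|\lambda_j|\to\alpha_j\in[0,1].
\end{equation}

We have $t\langle\xi,\nabla^2f\,\xi\rangle=\sum_j\lambda_j\langle e_j,\xi\rangle^2$. Hence, if all $a_j\ge0$, every neutral vector lies in the span of the $e_j^\infty$ with $a_j=0$. It thus suffices to show that each of the following occurs only on a null set of initial points.
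\begin{itemize}
\item[] \emph{Case} (a): $a_{j_0}<0$ for some $j_0$.
\item[] \emph{Case} (b): all $a_j\ge0$, $g(x_\infty)=0$, and $dg(x_\infty)e_{j_0}^\infty\ne0$ for some $j_0$ with $a_{j_0}=0$.
\end{itemize}

Suppose that one case occurs on a set $\cA$ of positive measure. We identify orbits with their initial points. Any datum with countably many possible values can be made constant by shrinking $\cA$ to a subset of positive measure. In this way we fix the following, in the order given.
\begin{enumerate}
\item The numbers $q$ and $j_0$, the signs of all $a_j$, and an integer $A\ge2$. We require $2/A\le|a_j|\le A-1$ for all finite nonzero $a_j$, and $|x(t)-x_\infty|=o(t^{-1/A})$. In case (b) we also require $|\nabla g(x_\infty)|<A$ and $|dg(x_\infty)e_{j_0}^\infty|>2/A$.
\item A sufficiently small $\eps>0$, depending only on $n$ and $A$.
\item An orthonormal basis $\bar e_j$ with $|\bar e_j-e_j^\infty|<\eps$. For slow $j$, numbers $\bar a_j$ with $|\bar a_j-a_j|<\eps$, where $\bar a_j=0$ if $a_j=0$.
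\item An open ball $U\ni x_\infty$. In case (b) we require $|\nabla g|\le A$ and $|dg\,\bar e_{j_0}|\ge1/A$ on $U$.
\item A time $T=e^{s_0}\ge1$ after which $x(t)\in U$, $|x(t)-x_\infty|\le t^{-1/A}$, and $|x^{(m)}|\le1$ for $1\le m\le p+1$. After this time, each fast $\lambda_j$ is also required to be smooth along the orbit, to have the sign of $a_j$, and to satisfy $|\lambda_j|\ge1/\eps$ and $|\frac d{ds}\log|\lambda_j||\le2$.
\end{enumerate}
We will enlarge $T$ finitely many times. From now on, constants in $O(\cdot)$ depend only on $n$ and $A$. Constants in $\lesssim$ may depend on all the fixed data, but not on the orbits or on time.

\subsection{Weighted jets}

Let $\kappa\in\R^n$ satisfy $|\kappa_j|\ge1$ for fast $j$. Define
\[
\nu_0=1,\qquad \nu_m=|\kappa_{q+m}|\quad(1\le m\le p),\qquad
\pi_m=\nu_0\cdots\nu_{m-1}\quad(0\le m\le p+1),
\]
with $\pi_0=1$. Put $m(j)=\max(j-q,0)$ and $\mu_j=\nu_{m(j)}$. Thus $\mu_j=1$ for slow $j$, and $\mu_j=|\kappa_j|$ for fast $j$.

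Define $P_0(t,x)=x$ and $P_{m+1}=t\,\partial_tP_m-t\,(\partial_xP_m)\nabla f$. Every orbit satisfies $x^{(m)}=P_m(t,x)$. The \emph{weighted jet map}
\[
J_{t,\kappa}(x)=\big(P_m(t,x)/\pi_m\big)_{0\le m\le p+1}
\]
embeds $U$ into $(\R^n)^{p+2}$, and is definable jointly in $(t,\kappa,x)$.

For $\Xi=(\Xi_0,\dots,\Xi_{p+1})$, write $\Xi_{m,j}=\langle\bar e_j,\Xi_m\rangle$. We call $\Xi$ \emph{$(\kappa,\eta)$-admissible} if
\begin{equation}\label{eq-adm}
\big|\kappa_j\,\Xi_{m,j}+\nu_m\,\Xi_{m+1,j}\big|\le\eta\,(\mu_j+\nu_m)\,|\Xi|
\qquad(0\le m\le p,\ 1\le j\le n).
\end{equation}
The weights we use are
\[
\kappa(t,x)=\big(\bar a_1,\dots,\bar a_q,\lambda_{q+1}(t,x),\dots,\lambda_n(t,x)\big)
\]
and small perturbations of them. For $\zeta$ in the cube $\Omega=[1-\eps,1+\eps]^p$, let $\zeta\kappa$ be obtained by multiplying the fast coordinates of $\kappa$ by those of $\zeta$. All these weights satisfy $|\kappa_j|\le A\mu_j$.

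\begin{lemma}\label{lem-tangent}
There is $C_1=C_1(n,A)$ with the following property. Let $x\in\cA$, let $t$ be large, and put $\kappa=\kappa(t,x(t))$. Then for every $\zeta\in\Omega$, all vectors in the range of $dJ_{t,\zeta\kappa}(x(t))$ are $(\zeta\kappa,C_1\eps)$-admissible.
\end{lemma}
\begin{proof}
These vectors have the form $\Xi_m=h^{(m)}/\pi_m$, where $h$ solves the linearized equation $\dot h=-t\nabla^2f(x(t))\,h$. Let $c_j=1$ for slow $j$, and $c_j=|\lambda_j|$ for fast $j$. Along the orbit,
\[
\big\langle(\lambda_j/c_j)\,e_j,\,h\big\rangle+\big\langle e_j/c_j,\,\dot h\big\rangle=0 .
\]
Both coefficient vectors are bounded, so all their derivatives tend to zero by Lemma \ref{lem-germ}. Differentiating $m$ times gives
\[
\big|\lambda_j\langle e_j,h^{(m)}\rangle+\langle e_j,h^{(m+1)}\rangle\big|
\le o(1)\,c_j\max_{l\le m}|h^{(l)}| ,
\]
where $o(1)$ does not depend on $h$. Now use the weights belonging to $\zeta\kappa$. Since $\pi_l\le\pi_m$ for $l\le m$, the maximum is at most $\pi_m|\Xi|$. Division by $\pi_m$ yields
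\[
\big|\lambda_j\langle e_j,\Xi_m\rangle+\nu_m\langle e_j,\Xi_{m+1}\rangle\big|\le o(1)\,\mu_j|\Xi| .
\]
Replacing $e_j$ by $\bar e_j$, and $\lambda_j$ by $(\zeta\kappa)_j$, adds an error $O(\eps)(\mu_j+\nu_m)|\Xi|$.
\end{proof}

Shrink $\cA$ and enlarge $T$ so that this holds for all $x\in\cA$ and $t\ge T$. The next lemma shows that $n$ coordinates control an admissible vector.

\begin{lemma}\label{lem-coord}
Let $\kappa=\kappa(t,x(t))$ with $x\in\cA$ and $t\ge T$. Let $\Xi$ be $(\kappa,O(\eps))$-admissible, and put $w_j=\Xi_{m(j),j}$. Then $|\Xi|=O(\|w\|)$, and
\[
|\Xi_{m,j}|=O\big(|w_j|+\eps\|w\|\big)\quad\text{for all }m,j.
\]
\end{lemma}
\begin{proof}
We have $\nu_0\le\dots\le\nu_p$. If $m\ge m(j)$, then $\nu_m\ge\mu_j$, and \eqref{eq-adm} gives $|\Xi_{m+1,j}|\le A|\Xi_{m,j}|+O(\eps)|\Xi|$. If $m<m(j)$, then $|\kappa_j|=\mu_j\ge\nu_m$, and it gives $|\Xi_{m,j}|\le|\Xi_{m+1,j}|+O(\eps)|\Xi|$. Starting from $m=m(j)$, we obtain $|\Xi_{m,j}|=O(|w_j|+\eps|\Xi|)$ for all $m$. Sum over $m$ and $j$, and absorb the term $O(\eps)|\Xi|$.
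\end{proof}

\subsection{Comparison of two orbits}

We now pass from tangent vectors to finite differences.

\begin{lemma}\label{lem-chord}
After shrinking $\cA$ and enlarging $T$, there is $\delta>0$ with the following property. Suppose that $x,y\in\cA$, $t\ge T$, and
\begin{equation}\label{eq-close}
\big|\log|\lambda_j(t,x(t))|-\log|\lambda_j(t,y(t))|\big|\le\delta\quad\text{for all fast }j.
\end{equation}
Put $\kappa=\kappa(t,x(t))$. Then $J_{t,\kappa}(x(t))-J_{t,\kappa}(y(t))$ is $(\kappa,O(\eps))$-admissible.
\end{lemma}
\begin{proof}
Treat $(t,\kappa)$ as a free parameter. Let $E_{t,\kappa}$ be the set of points of the manifold $J_{t,\kappa}(U)$ at which all tangent vectors are $(\kappa,C_1\eps)$-admissible. This is a definable family. Decompose it into families $E^i_{t,\kappa}$ by (F2). Integrating \eqref{eq-adm} along the arcs given by (F2), we find:
\begin{equation}\label{eq-piece}
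\text{the difference of any two points of $E^i_{t,\kappa}$ is $(\kappa,O(\eps))$-admissible.}
\end{equation}
It remains to place both orbits in one piece, for a common value of the parameter. Define
\[
\Omega^i(t,z)=\big\{\zeta\in\Omega:\ J_{t,\zeta\kappa(t,z)}(z)\in E^i_{t,\zeta\kappa(t,z)}\big\}.
\]
For $x\in\cA$ and $t\ge T$, the sets $\Omega^i(t,x(t))$ cover $\Omega$, by Lemma \ref{lem-tangent}. Their boundaries belong to a definable family of sets of dimension less than $p$. By (F3), there is a fixed subdivision of $\Omega$ in which at least one subcube $\Omega'$ misses all these boundaries. That subcube lies in some $\Omega^i(t,x(t))$. (If $p=0$, then $\Omega$ is a point and this is immediate.)

There are finitely many pairs $(i,\Omega')$, and $\Omega'\subset\Omega^i(t,z)$ is a definable condition on $(t,z)$. By Lemma \ref{lem-germ}, each orbit has a pair that works for all large $t$. After shrinking $\cA$ and enlarging $T$, a single pair works for all $x\in\cA$ and $t\ge T$.

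Let $\zeta$ be the center of $\Omega'$. If $\delta$ is small, then \eqref{eq-close} implies that $\zeta\kappa(t,x(t))=\tilde\zeta\kappa(t,y(t))$ for some $\tilde\zeta\in\Omega'$. With $\kappa=\kappa(t,x(t))$, both $J_{t,\zeta\kappa}(x(t))$ and $J_{t,\zeta\kappa}(y(t))$ then lie in $E^i_{t,\zeta\kappa}$, and \eqref{eq-piece} applies. Replacing $\zeta\kappa$ by $\kappa$ multiplies all weights by factors $1+O(\eps)$, which preserves admissibility with error $O(\eps)$.
\end{proof}

For distinct $x,y\in\cA$, use the weights of $\kappa=\kappa(t,x(t))$, and set
\[
\Xi(s)=J_{t,\kappa}(x(t))-J_{t,\kappa}(y(t)),\qquad
w_j(s)=\Xi_{m(j),j}=\frac{\langle\bar e_j,\,x^{(m(j))}-y^{(m(j))}\rangle}{\pi_{m(j)}} .
\]
By the choice of $T$, we have $\|w\|\lesssim1$. Differentiation gives
\[
\dot w_j=\mu_j\,\Xi_{m(j)+1,j}-w_j\,\frac{d}{ds}\log\pi_{m(j)} .
\]
The logarithmic derivative is zero for slow $j$. For fast $j$, its absolute value is at most $2n\le2n\eps\mu_j$. So, whenever \eqref{eq-close} holds, Lemmas \ref{lem-coord} and \ref{lem-chord} give $w\ne0$ and
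\begin{equation}\label{eq-ode}
\dot w_j=-\kappa_jw_j+O(\eps)\,\mu_j\|w\|\qquad(1\le j\le n).
\end{equation}
By construction,
\begin{equation}\label{eq-signs}
\kappa_j\le-\mu_j/A\ \text{ if }a_j<0,\qquad
\kappa_j=0,\ \mu_j=1\ \text{ if }a_j=0,\qquad
\kappa_j\ge\mu_j/A\ \text{ if }a_j>0 .
\end{equation}
Thus the error in each row of \eqref{eq-ode} is small on the scale of that row, however different the scales may be.

\subsection{Counting and labeling the orbits}

Condition \eqref{eq-close} may fail for most pairs, because the exponents $\alpha_j$ can vary from orbit to orbit. It can, however, be enforced at subexponential cost.

\begin{lemma}\label{lem-count}
After shrinking $\cA$, the following holds as $S\to\infty$. There is a partition of $\cA$ into $e^{o(S)}$ measurable classes such that any two orbits in one class satisfy \eqref{eq-close} for all $s\in[s_0,S]$.
\end{lemma}
\begin{proof}
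By Egorov's theorem, we may assume that \eqref{eq-alpha} holds uniformly on $\cA$. Given $\gamma>0$, choose $s_\gamma\ge s_0$ such that the functions $\psi_j(s)=\log|\lambda_j|-\alpha_js$ are $\gamma$-Lipschitz for $s\ge s_\gamma$, for all fast $j$ and all orbits. On $[s_0,s_\gamma]$ the functions $\log|\lambda_j|$ are uniformly bounded and Lipschitz. So a number of classes independent of $S$ suffices on that interval.

For $[s_\gamma,S]$, record $\alpha_j$ rounded down to a multiple of $\delta/(4S)$. Also record $\psi_j$, rounded down to a multiple of $\delta/8$, at times spaced $\delta/(8\gamma)$ apart. Equal records imply \eqref{eq-close}. The first recorded value of $\psi_j$ has boundedly many possibilities, and each value leaves at most three for the next. The number of records is therefore at most $C_\gamma S^n3^{8n\gamma S/\delta}$. Since $\gamma$ is arbitrary, the claim follows.
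\end{proof}

Give each orbit the \emph{label}
\[
\Phi(x(T)),\qquad \Phi(z)=\big(\langle\bar e_j,P_{m(j)}(T,z)\rangle\big)_{1\le j\le n}.
\]
By Lemmas \ref{lem-tangent} and \ref{lem-coord}, $d\Phi$ is injective at $x(T)$ for $x\in\cA$. The time-$T$ flow is a diffeomorphism onto its image. After one more shrinking of $\cA$, the labels are therefore distinct and form a bounded set of positive measure.

For two orbits, the difference of the labels has coordinates $\pi_{m(j)}w_j(s_0)$, and $1\le\pi_m\lesssim1$ at time $T$. We will show that the labels of each class in Lemma \ref{lem-count} have measure
\begin{equation}\label{eq-goal}
\lesssim e^{-S/(2A)} .
\end{equation}
Summing over the $e^{o(S)}$ classes and letting $S\to\infty$ then gives the desired contradiction.

\subsection{Case (a)}

Let $I=\{j:a_j<0\}$. Take two orbits in one class whose labels differ only in the coordinate $j_0\in I$. Then $\|w\|_{I^c}=0<\|w\|_I$ at $s_0$.

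By \eqref{eq-ode} and \eqref{eq-signs}, an index with $|w_j|=\|w\|$ satisfies
\[
\frac d{ds}|w_j|\ge\frac{\|w\|}{2A}\quad\text{if }j\in I,\qquad
\frac d{ds}|w_j|\le O(\eps)\|w\|\quad\text{if }j\notin I .
\]
Hence there is no first time in $[s_0,S]$ at which $\|w\|_{I^c}$ reaches $\|w\|_I$. It follows that $\|w(S)\|\ge e^{(S-s_0)/(2A)}\|w(s_0)\|$. Since $\|w(S)\|\lesssim1$, the two labels are at distance $\lesssim e^{-S/(2A)}$. Fubini's theorem gives \eqref{eq-goal}.

\subsection{Case (b)}

Let $I=\{j:a_j=0\}$ and $k=|I|$, so that $j_0\in I$. By a \emph{slice} we mean the orbits in one class whose labels have prescribed coordinates outside $I$. For two orbits in a slice, $\|w\|_{I^c}=0$ at $s_0$. We claim that
\begin{equation}\label{eq-cone}
\|w\|_{I^c}<\sqrt\eps\,\|w\|_I\qquad\text{on }[s_0,S].
\end{equation}
For $j\in I$ we have $|\dot w_j|=O(\eps)\|w\|$. At a first time of equality in \eqref{eq-cone}, the right side thus decreases at a rate of at most $O(\eps^{3/2})\|w\|$. At the same time, every $j\notin I$ attaining the left side satisfies
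\[
\frac d{ds}|w_j|\le-\mu_j\Big(\frac{\sqrt\eps}A-O(\eps)\Big)\|w\|\le-\frac{\sqrt\eps}{2A}\|w\| .
\]
So equality cannot be reached, which proves \eqref{eq-cone}. In particular $\|w\|=\|w\|_I$ throughout, and
\begin{equation}\label{eq-slow}
\|w(s_0)\|\le e^{O(\eps)S}\,\|w(S)\| .
\end{equation}

Put $r=e^{-S/A}$. Divide the slice into $\lesssim r^{-(k-1)}$ groups, by rounding down the coordinates $\langle\bar e_j,x(e^S)\rangle$ with $j\in I\setminus\{j_0\}$ to multiples of $r$. Take $x,y$ in one group, and consider $\Xi_0=x(e^S)-y(e^S)$ at time $S$. For $j\in I$ its coordinates are $\Xi_{0,j}=w_j$, and $|w_j|\le r$ if $j\ne j_0$. For $j\notin I$, Lemma \ref{lem-coord} and \eqref{eq-cone} give $|\Xi_{0,j}|=O(\sqrt\eps)\|w\|$.

Both points lie within $r$ of their limits, where $g$ vanishes. Hence $|g(x(e^S))-g(y(e^S))|\le2Ar$. The ball $U$ is convex, and on it $|\nabla g|\le A$ and $|dg\,\bar e_{j_0}|\ge1/A$. The mean value theorem gives
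\[
|w_{j_0}(S)|=O(r)+O(\sqrt\eps)\,\|w(S)\| .
\]
Therefore $\|w(S)\|=O(r)$. By \eqref{eq-slow}, the labels of one group have diameter $\lesssim r\,e^{O(\eps)S}$. The labels of the slice consequently have $k$-dimensional measure
\[
\lesssim r^{-(k-1)}\big(r\,e^{O(\eps)S}\big)^k=e^{-S/A+O(\eps)S}\le e^{-S/(2A)} .
\]
Fubini's theorem again gives \eqref{eq-goal}. This completes the proof of Theorem \ref{thm-general}. \qed

\end{document}
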